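# Worst-case hardness of inference for kinetic Ising and SIS dynamics on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation on trajectories is exact on trees, and matrix product compression often makes it affordable even when nodes can revisit their states. Here we ask whether the problem it solves is tractable on trees at all. Consider parallel Glauber dynamics of the zero-field ferromagnet on trees of maximum degree $\Delta\ge3$, with exact observations at arbitrary nodes and epochs. We prove that approximating the likelihood, or a posterior marginal to a small constant accuracy, is NP-hard throughout the reconstruction phase $(\Delta-1)\tanh^2\beta>1$. For fixed $\Delta$ and $\beta\sqrt{\Delta-1}\le1/5$, we give a deterministic polynomial approximation scheme for every single-site reweighting. Hardness therefore sets in at $\beta$ of order $\Delta^{-1/2}$. For the discrete-time SIS model without spontaneous infections, and any rational rates in $(0,1)$, inference from exact tests is NP-hard already on a path, and the posterior can require a bond dimension exponential in the time horizon. All lower bounds concern worst-case observations.

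---

Trees are the standard example of graphs on which inference is easy. For static models, Belief Propagation (BP) returns exact marginals in linear time. It also solves non-recurrent dynamics such as SI and SIR, where a node has only polynomially many trajectories [1]. For recurrent dynamics BP remains exact, but its messages have exponentially many entries.

Building on [2], Crotti and Braunstein [3] compress these messages into products of matrices. Their method, Matrix Product Belief Propagation (MPBP), handles dynamics reweighted by observations. On a tree its only error comes from truncating the matrices, and small matrices sufficed in all their experiments. This raises a question about the problem itself: can some polynomial algorithm solve reweighted Glauber and SIS dynamics on every tree?

We show that none can, unless P = NP. For the Ising model this holds with no loops, no disorder and no external field. In the reconstruction phase, a subtree of polynomial size stores a bit for a polynomial time. Observations elsewhere in the tree can couple two chosen subtrees antiferromagnetically for one epoch. By changing the pair from epoch to epoch, they impose a frustrated interaction graph on the stored bits.

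We now specify the models. Let $G$ be a tree with $N$ nodes, and let the epochs be $t=0,\dots,T$. As in [3], a reweighted dynamics is a distribution

$$
p(\bar{\boldsymbol x})=\frac1Z\prod_i w_i(x_i^0)\prod_{t=0}^{T-1}w(x_i^{t+1}\mid \boldsymbol x^t_{\partial i},x_i^t)\prod_{t=0}^{T}\phi_i^t(x_i^t),\qquad \phi_i^t\ge0 . \tag{1}
$$

We call a pair $(i,t)$ a *point*. A set $O$ of *exact observations* prescribes the state of some points and leaves the others hidden. The factors $\phi_i^t$ are then indicators or identically one. In that case $Z=p(O)$ is the likelihood and (1) is the posterior.

The first model is parallel Glauber dynamics,

$$
w(\sigma_i^{t+1}\mid\boldsymbol\sigma^t_{\partial i})=\frac{e^{\beta\sigma_i^{t+1}u_i^t}}{2\cosh\beta u_i^t},\qquad u_i^t=\sum_{j\in\partial i}J_{ij}\sigma_j^t+h_i , \tag{2}
$$

with $\beta>0$. The *pure ferromagnet* has $J_{ij}=1$, $h_i=0$ and independent uniform initial spins.

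The second model is SIS. A susceptible node with $k$ infectious neighbors becomes infectious with probability $1-(1-\lambda)^k$, and an infectious node recovers with probability $\rho$.

The degree bound $\Delta$ and the rational parameters $\beta,\lambda,\rho$ are fixed. The input consists of the tree, the horizon $T$ in unary, and the observations. NP-hardness refers to deterministic polynomial-time Turing reductions.

### Related work

*Message passing.* Numerical studies at degree three find that the required bond dimension grows near the ferromagnetic and epidemic transitions [2,4]. Mean-field and BP approximations for kinetic Ising models with hidden spins were developed in [5]. These works do not give hardness results.

*Hardness.* Approximate inference is NP-hard in general Bayesian networks [6]. Infection probabilities in SIR and network reconstruction in SIS are hard on general graphs [7]. Those reductions encode the instance in the network or its transition tables. Here the network is a tree and the transition rule is fixed and homogeneous. To our knowledge, no hardness result was known in this setting.

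*Ideas used below.* Using the phases of a gadget as the variables of MAX-CUT is the strategy of Sly [8]. Our gadget is a tree above the Kesten–Stigum threshold [9]. Berger, Kenyon, Mossel and Peres [10] showed that the sum of its leaf spins relaxes slowly, and that its relaxation time is polynomial. Our coupling between gadgets is an instance of "explaining away" in Bayesian networks. The algorithm uses Dobrushin's comparison argument [11] with a spectral norm, as in Hayes [12]. Steiner trees have been used to reconstruct epidemics in [13].

| Model | Graph | Approximate inference |
|---|---|---|
| SI, SIR | Bounded-degree tree | Polynomial, even exactly [1] |
| Glauber, $\beta\sqrt{\Delta-1}\le1/5$ | Tree of degree $\le\Delta$ | Polynomial (Theorem 2) |
| Glauber, $\sqrt{\Delta-1}\tanh\beta>1$ | Tree of degree $\le\Delta$ | NP-hard (Theorem 1) |
| SIS, $0<\lambda,\rho<1$ | Path | NP-hard (Theorem 3) |

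*Table I. Worst-case complexity of inference from exact observations.*

## Results

We state the results here and prove them in Materials and methods.

### Kinetic Ising

**Theorem 1.** *Let $\Delta\ge3$ and $(\Delta-1)\tanh^2\beta>1$. There is $\varepsilon=\varepsilon(\Delta,\beta)>0$ such that both tasks below are NP-hard for the pure ferromagnet with exact observations, on trees of maximum degree $\Delta$:*

1. *approximating $p(O)$ within a factor $2$;*
2. *approximating a given marginal $p(\sigma_i^t=+1\mid O)$ within additive error $\varepsilon$.*

For $\Delta=3$ the condition reads $\beta>\log(1+\sqrt2)\approx0.881$. Every $\beta>0$ satisfies it once $\Delta$ is large enough.

The next result shows that, for large $\Delta$, this condition on $\beta$ is optimal up to a factor of about five.

**Theorem 2.** *Let $\Delta\ge2$ and $\beta\sqrt{\Delta-1}\le1/5$. Consider (1)–(2) on trees of maximum degree $\Delta$, with $|J_{ij}|\le1$, arbitrary fields, any product initial law, and any factors $\phi_i^t\ge0$ with $Z>0$. For $0<\varepsilon<1$, a deterministic algorithm computes all single-spin marginals within $\varepsilon$, and $Z$ within a factor $e^{\varepsilon}$. It uses a number of arithmetic operations polynomial in $N$, $T$ and $1/\varepsilon$.*

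Ferromagnetic order on the regular tree begins at $(\Delta-1)\tanh\beta=1$. For $\Delta\ge27$ this point lies strictly inside the range of Theorem 2. At such degrees the ordering transition does not make inference hard.

### Epidemics

The SIS model has no corresponding easy regime. However small $\lambda$ is, a positive test must be explained by a chain of infections.

**Theorem 3.** *Let $0<\lambda,\rho<1$. Consider SIS on a path, started from one known infectious node, with exact tests. It is NP-hard to approximate $p(O)$ within a factor $2$. It is also NP-hard to approximate a posterior infection probability within additive error $1/4$, given that $p(O)>0$.*

For matrix products there is also an obstruction that needs no complexity assumption.

**Theorem 4.** *In the setting of Theorem 3, let $T\ge640$ be a multiple of $8$. There are exact tests on a path with $T+3$ nodes, and a node $i$, with the following property. Any real matrix product $\prod_tA^t(x_i^t)$ within $\ell^1$ distance $1/2$ of the posterior law of $\bar x_i$ has bond dimension at least $\frac15e^{T/576}$.*

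Two messages of bond dimension $M$ give a belief $\sum_{\bar x_j}m_{i\to j}m_{j\to i}$ of bond dimension at most $M^2$. MPBP therefore needs $M=e^{\Omega(T)}$ to reproduce this law, whatever truncation rule it uses.

## Discussion

The exactness of the cavity equations on a tree does not make recurrent dynamics tractable there. Unless P = NP, no compression scheme of polynomial cost can be accurate on all the instances of Theorems 1 and 3, even for one-time marginals.

The Ising construction shows where the difficulty comes from. Every coupling in (2) is ferromagnetic, and the frustration arises entirely from the normalizations $2\cosh\beta u_i^t$. Once a spin is observed, its normalization acts as an antiferromagnetic interaction among its hidden neighbors.

The results leave three matters open. First, we do not locate the threshold between the ranges of Theorems 1 and 2, and hardness may begin before reconstruction does. Second, the algorithm of Theorem 2 is exact BP on short time windows, so it gives no guarantee for singular value truncation. Third, our observations are chosen adversarially, and the set of observed nodes changes with time. The theorems are therefore compatible with the good performance reported in [3] for data drawn from the prior. Whether such typical data can make inference on a tree hard is unknown to us.

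## Materials and methods

The first three subsections prove Theorem 1. In them, $d=\Delta-1$ and $\theta=\tanh\beta$, so that $d\theta^2>1$.

### Registers

A *register* is a rooted tree of even depth $\ell$. Its root, the *gate*, has one child, and each node at depths $1,\dots,\ell-1$ has $d$ children. Let $\mu$ be the zero-field Ising measure on it. Under $\mu$, the gate spin and the edge products $\sigma_u\sigma_v$ are independent, with means $0$ and $\theta$ respectively.

The *state* $\eta$ of a register is the list of its spins at even depth. Write $\pi$ for its law under $\mu$ and $g(\eta)$ for the gate spin.

A *step* consists of two epochs of (2) on an isolated register. It draws the odd spins from $\mu$ given the even ones, and then the even spins given the odd ones. Its transition operator $P$ is self-adjoint on $L^2(\pi)$. The spectrum lies in $[0,1]$, because $\langle f,Pf\rangle=\mathbb E_\mu[\mathbb E_\mu(f\mid\text{odd})^2]$.

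**Lemma 1.** *There is $m_*\in(0,1)$ with the following property. For every $\varepsilon>0$ there are positive constants $c,C,s_0$ such that, for all large even $\ell$:*

*(a) $|P^sg(\eta)|\le m_*+\varepsilon$ for all $\eta$ and all $s\ge s_0$.*

*(b) Some set of states $\mathcal A$ with $\pi(\mathcal A)\ge c$ satisfies, for all $s\ge0$,*

$$
\mathbb E_\pi[P^sg\mid\mathcal A]\ge m_*-\varepsilon-Cs\,(d\theta^2)^{-\ell/2}.
$$

*(c) The spectral gap of $P$ is at least $C^{-\ell}$.*

*Proof.* Let $\psi(b)=d\operatorname{artanh}(\theta\tanh b)$. On $[0,\infty)$ this map is increasing, strictly concave and bounded, with $\psi'(0)=d\theta>1$. It thus has a unique positive fixed point $b_*$, which attracts all of $(0,\infty]$. Set $m_*=\theta\tanh b_*$.

A field $b$ on every node at depth $k$ gives the gate the magnetization $\theta\tanh\psi^{k-1}(b)$, where the power denotes iteration. Put

$$
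C_1=\Big(1-\frac1{d\theta^2}\Big)^{-1},\qquad b_0=\frac12\log\Big(1+\frac1{8C_1}\Big).
$$

Fix an even $k$ such that this magnetization is within $\varepsilon/2$ of $m_*$ for all $b\in[b_0,\infty]$, and let $\ell>k$.

(a) By monotone coupling, the dynamics from any state is dominated by the one that starts from all plus and keeps depth $k$ frozen at plus. The latter is a finite ergodic chain that does not depend on $\ell$. Its gate magnetization converges to $\theta\tanh\psi^{k-1}(\infty)$. This gives the upper bound, and spin-flip symmetry gives the lower bound.

(b) Put $h=\ell-k$. For a node $v$ at depth $k$, let $Y_v$ be the sum of the leaf spins below $v$, divided by $(d\theta)^h$. Then

$$
\mathbb E[Y_v\mid\sigma_v]=\sigma_v,\qquad \mathbb EY_v^2\le(d\theta)^{-2h}d^h\sum_{j=0}^h(d\theta^2)^j\le C_1 .
$$

Let $Y_v'$ be the value of $Y_v$ after one stationary step. Given the odd spins, the old and new leaf spins are all independent, and $Y_v,Y_v'$ have the same law. Hence

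$$
\mathbb E(Y_v-Y'_v)^2\le2(d\theta^2)^{-h}. \tag{3}
$$

We next choose a threshold for $Y_v$ that is informative and rarely crossed. Define $p_\pm(a)=\mu(Y_v>a\mid\sigma_v=\pm1)$ and $q=p_+-p_-$. Symmetry gives $\int_0^\infty q(a)\,da=1$, and Chebyshev's inequality gives $q(a)\le\min(1,C_1/a^2)$. Therefore $\int_0^{2C_1}q\ge1/2$, and $q\ge1/(8C_1)$ on a set of measure at least $1/4$.

The probability that exactly one of $Y_v,Y'_v$ exceeds $a$ has integral $\mathbb E|Y_v-Y'_v|$ over $a$. We can thus fix $a$ with $q(a)\ge1/(8C_1)$ and with crossing probability at most $4\,\mathbb E|Y_v-Y_v'|$.

Let $\mathcal A$ be the event that $Y_v>a$ for all $d^{k-1}$ nodes $v$ at depth $k$. Given the spins down to depth $k$, these conditions are independent. It follows that

$$
\pi(\mathcal A)\ge\mu(\text{all spins at depth }k\text{ are plus})\,(8C_1)^{-d^{k-1}}=:c .
$$

It also follows that conditioning on $\mathcal A$ places the field $\frac12\log(p_+/p_-)\ge b_0$ on depth $k$. Hence $\mathbb E_\pi[g\mid\mathcal A]\ge m_*-\varepsilon$.

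By (3) and a union bound, the indicator of $\mathcal A$ changes during $s$ stationary steps with probability $O(s(d\theta^2)^{-\ell/2})$. This bounds the difference between $\mathbb E[g(\eta(s))\mathbf 1_{\mathcal A}(\eta(0))]$ and $\mathbb E[g(\eta(s))\mathbf 1_{\mathcal A}(\eta(s))]$. Dividing by $\pi(\mathcal A)$ proves (b).

(c) We use the cut-width argument of [10]. Let $f$ be a function of the state. Changing the gate spin or one edge product, with the other independent variables fixed, flips the subtree rooted at some node $u$. Write $\sigma^{(u)}$ for the result. The Efron–Stein inequality gives

$$
\operatorname{Var}f\le\sum_u\mathbb E[f(\sigma)-f(\sigma^{(u)})]^2 .
$$

Flip that subtree one spin at a time, in depth-first order. The flipped set always has at most $1+d\ell$ boundary edges. Each intermediate configuration therefore has probability at least $e^{-2\beta(1+d\ell)}\mu(\sigma)$. Since the register has $e^{O(\ell)}$ nodes, Cauchy–Schwarz gives

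$$
\operatorname{Var}f\le e^{O(\ell)}\max_v\mathbb E[f(\sigma)-f(\sigma^v)]^2,
$$

where $\sigma^v$ differs from $\sigma$ only at $v$. The last expectation vanishes for odd $v$. For even $v$ it is at most a constant times

$$
\mathbb E\operatorname{Var}(f\mid\text{all spins except }\sigma_v)\le\mathbb E\operatorname{Var}(f\mid\text{odd})=\langle f,(1-P)f\rangle .\qquad\square
$$

### Observations as couplings

Fix an odd $R\ge5$ and $n\le2^{R-4}$ registers, each carrying a color in $\{1,2,3\}$. The *bus* is the ball of radius $R$ in the 3-regular tree. Its center has three branches, one for each color.

Identify each gate with a leaf in the branch of its color, so that distinct gates are at distance at least $8$. This is possible because each branch contains $2^{R-4}$ disjoint subtrees of height three. Finally, attach to each gate one extra leaf, its *partner*. The result is a tree of maximum degree $\Delta$.

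Let $T$ be odd. A *schedule* assigns to some even epochs $0<t<T$ a pair $(i,j)$ of registers of different colors. We call $(t,i,j)$ a *read*. Write $g_i^t$ for the spin of gate $i$, and set

$$
\alpha=\frac{\theta^2}{1+2\theta^2}<\frac13,\qquad\delta=\alpha^R .
$$

**Lemma 2.** *For every schedule one can construct, in polynomial time, exact observations $O$ and an explicit constant $Z_0$ such that*

$$
p(O)=Z_0\;\mathbb E\prod_{\text{reads }(t,i,j)}(1-\delta\,g_i^tg_j^t). \tag{4}
$$

*The expectation is over independent isolated registers started from uniform spins. The posterior law of the register states is this independent law reweighted by the product in (4).*

*Proof.* Call a node even or odd according to the parity of its distance from the gates. The even nodes at even epochs, together with the odd nodes at odd epochs, evolve independently of the remaining points. We leave those remaining points unobserved and ignore them.

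*Hidden points.* All points of the registers, including the gates, are hidden. At a read $(t,i,j)$, let $v_0,\dots,v_{2R}$ be the path between the two gates. At epoch $t$ we also hide every neighbor of $v_1,v_3,\dots,v_{2R-1}$. All other points of the bus, and all points of the partners, are observed.

At any even epoch, an odd bus node that is not on the current path has at most one hidden neighbor. Indeed, the path and the newly hidden nodes form a subtree, so an outside node has at most one neighbor in it. Every other gate is at distance at least three from this subtree, and no two gates share a neighbor.

*Observed values.* At an odd epoch $t$, give every odd bus node the value $(-1)^{(t-1)/2}$, and give every partner the opposite value.

At an even epoch, require that each odd bus node with exactly one hidden neighbor has opposite values on its two observed neighbors. These conditions can be satisfied greedily, moving outward from the center, because each involves a child that appears in no earlier condition. Unconstrained values are set to $+1$.

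*Numerators.* The numerators in (2) couple a hidden spin $\sigma_v^t$ to the sum of its observed neighbors over the epochs $t-1$ and $t+1$. For a gate, the bus neighbor and the partner cancel at each epoch. For any other hidden bus node, the two epochs cancel each other. Up to a constant, only the numerators of the isolated registers remain.

*Denominators.* The denominators of register nodes are those of the isolated registers, again because of the partners. Outside the registers, a node with no hidden neighbor has a constant denominator. A node with exactly one hidden neighbor has denominator $2\cosh\beta$.

This leaves the $R$ odd nodes on the path of each read. Each has hidden neighbors $x,y$ on the path and a third hidden neighbor $z$, which appears in no other remaining factor. We have

$$
\sum_{z=\pm1}\frac1{\cosh\beta(x+y+z)}=\begin{cases}\dfrac1{\cosh3\beta}+\dfrac1{\cosh\beta},&x=y,\\[2mm]\dfrac2{\cosh\beta},&x\ne y.\end{cases}
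$$

The ratio of these two values is $(1+\theta^2)/(1+3\theta^2)=(1-\alpha)/(1+\alpha)$. The sum is therefore proportional to $1-\alpha xy$. Summing over the interior hidden spins of the path gives a constant times $1+(-\alpha)^Rg_i^tg_j^t$. Since $R$ is odd, this is the factor in (4). The product of all the constants is $Z_0$. $\square$

### Reduction from MAX-CUT

For a graph $\Gamma$ with $n$ vertices and $L$ edges, let

$$
V(\Gamma)=\max_{s\in\{\pm1\}^n}\Big(-\sum_{ij\in\Gamma}s_is_j\Big)=2\operatorname{maxcut}(\Gamma)-L .
$$

On cubic graphs, it is NP-hard to estimate the maximum cut within a certain constant fraction of the number of edges [14]. Replacing each edge by a path of length three increases the maximum cut by twice the original number of edges. It also provides a proper 3-coloring, with one color for the old vertices and two for the new ones.

Hence there is $\xi\in(0,1)$ such that estimating $V(\Gamma)$ within $\xi L$ is NP-hard for properly 3-colored graphs with maximum degree three and $n\le L$. We may assume that $L$ is large.

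*Parameters.* Fix a positive rational $\varepsilon\le\xi m_*^2/20$ and take the constants of Lemma 1. Fix an integer $W_0\ge\max\{1,\varepsilon^{-1}\log(1/c)\}$. Let $R$ be the least odd integer with $2^R\ge L^3$. Then $\delta\le L^{-3}$, and $1/\delta$ is polynomial in $L$. Set

$$
K=\lceil W_0/\delta\rceil,\qquad W=K\delta,\qquad\tau=L^3 .
$$

Note that $W_0\le W\le W_0+1$. Choose an even $\ell=O(\log L)$ such that

$$
CK(\tau+L)(d\theta^2)^{-\ell/2}\le\varepsilon . \tag{5}
$$

We use one register of depth $\ell$ for each vertex of $\Gamma$, with the color of that vertex.

*Schedule.* First let the registers evolve without reads, until their joint state has a density $f_0\in[1/2,2]$ with respect to $\pi^{\otimes n}$. Polynomially many steps suffice. Indeed, after $B$ steps the density of one register differs from $1$ by at most $(1-C^{-\ell})^B/\min\pi$, and $\log(1/\min\pi)$ is at most linear in the size of the register.

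Then run $K$ *cycles* of $\tau+L$ steps each. In every cycle, the $r$-th edge of $\Gamma$ is read at step $\tau+r$. The horizon ends one epoch after the last read. Both $N$ and $T$ are polynomial in $L$.

Let $\mathbb P$ be the law of independent stationary registers during the cycles, and let $\mathbb Q$ be their posterior law. By Lemma 2,

$$
\frac{d\mathbb Q}{d\mathbb P}=\frac{\Omega}{\mathcal Z},\qquad\Omega=f_0\prod_{\text{reads}}(1-\delta g_i^tg_j^t),\qquad\mathcal Z=\mathbb E_{\mathbb P}\Omega=\frac{p(O)}{Z_0}.
$$

Define

$$
\mathcal E=-\frac1K\sum_{\text{reads}}\mathbb E_{\mathbb Q}[g_i^tg_j^t].
$$

We will show that both $W^{-1}\log\mathcal Z$ and $\mathcal E$ are close to $m_*^2V(\Gamma)$.

Since $|\log\Omega|\le\log2+2WL$, the relative entropy $D=\mathbb E_{\mathbb Q}\log\Omega-\log\mathcal Z$ is $O(L)$. From $D\ge0$ and $\log(1+x)\le x$ we get

$$
\log\mathcal Z\le W\mathcal E+\log2 . \tag{6}
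$$

*Lower bound.* Let $s$ attain $V(\Gamma)$. Condition $\mathbb P$ on each register $i$ starting the first cycle in $s_i\mathcal A$, where $-\mathcal A$ is the spin-flipped set. This event has probability at least $c^n$, and the registers remain independent.

By Lemma 1(a), Lemma 1(b) and (5), the conditional mean of $s_ig_i^t$ is within $2\varepsilon$ of $m_*$ at every read. The conditional mean of $g_i^tg_j^t$ is then within $4\varepsilon$ of $m_*^2s_is_j$. Jensen's inequality, together with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, gives

$$
\begin{aligned}
\log\mathcal Z&\ge n\log c-\log2+W\big(m_*^2V(\Gamma)-4\varepsilon L\big)-KL\delta^2\\
&\ge W\big(m_*^2V(\Gamma)-5\varepsilon L\big)-O(1).
\end{aligned} \tag{7}
$$

*Upper bound.* We must rule out that the posterior avoids frustration by changing the gates between reads. The argument has two parts.

First, within a typical cycle the posterior dynamics is nearly free. Compare the laws of a cycle, given its past, under $\mathbb Q$ and $\mathbb P$. By the chain rule, their expected relative entropies sum over the $K$ cycles to at most $D$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $\sqrt{D/(2K)}=o(1)$.

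Let $\eta_i^k$ be the state of register $i$ at the start of cycle $k$, and put $F_r=P^{\tau+r}g$. Under $\mathbb P$ the registers are independent. Writing $i_rj_r$ for the $r$-th edge, we obtain

$$
\mathcal E=-\frac1K\sum_{k=1}^K\sum_{r=1}^L\mathbb E_{\mathbb Q}\big[F_r(\eta^k_{i_r})F_r(\eta^k_{j_r})\big]+o(L). \tag{8}
$$

Second, $F_r$ hardly depends on $r$. Since the spectrum of $P$ lies in $[0,1]$,

$$
\|F_r-F_0\|_{L^2(\pi)}\le\max_{0\le x\le1}x^\tau(1-x^r)\le r/\tau .
$$

Thus $\omega=\max_{r\le L}|F_r-F_0|$ satisfies $0\le\omega\le2$ and $\mathbb E_\pi\omega\le1/L$. With $\Lambda=\frac12\log L$, convexity gives $\mathbb E_\pi e^{\Lambda\omega}\le3/2$. The variational inequality for relative entropy now yields, for every $k$,

$$
\mathbb E_{\mathbb Q}\sum_i\omega(\eta_i^k)\le\frac{D+n\log(3/2)}{\Lambda}=o(L).
$$

Since $\Gamma$ has maximum degree three, replacing every $F_r$ by $F_0$ changes (8) by $o(L)$. The resulting sum over edges is multilinear in the numbers $F_0(\eta_i^k)$. By Lemma 1(a), these have modulus at most $m_*+\varepsilon$. Therefore

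$$
\mathcal E\le(m_*+\varepsilon)^2V(\Gamma)+o(L). \tag{9}
$$

*Proof of Theorem 1.* By (6), (7) and (9), both $W^{-1}\log\mathcal Z$ and $\mathcal E$ lie within $6\varepsilon L$ of $m_*^2V(\Gamma)$ when $L$ is large.

An approximation of $p(O)$ within a factor $2$ gives the first quantity up to $O(1)$. For the second, note that $\mathbb Q$ is invariant under flipping all register spins. Hence

$$
\mathbb E_{\mathbb Q}[g_i^tg_j^t]=2\,p(g_j^t=+1\mid O,\;g_i^t=+1)-1 .
$$

The right side involves a single marginal, with one more exact observation. Thus $KL$ marginals of accuracy $\varepsilon$ give $\mathcal E$ within $2\varepsilon L$.

In either case we obtain $V(\Gamma)$ within $8\varepsilon L/m_*^2<\xi L/2$. This leaves room to replace $m_*$ by a fixed rational approximation. $\square$

### Approximation scheme

*Proof of Theorem 2.* The transition probabilities are positive, so the support of (1) is a product set. Treat spins with only one allowed value as frozen.

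Consider the log-odds of a free spin $\sigma_i^t$ given all the others. Flipping a neighbor at epoch $t\pm1$ changes it by at most $4\beta$. Flipping a node at distance two at epoch $t$ changes it by at most $4\beta^2$, because $0\le(\log\cosh)''\le1$. No other spin affects it.

The logistic function is $\frac14$-Lipschitz. The influence of one point on the conditional probability of another is therefore bounded by the corresponding entry of

$$
\mathsf C=\beta\,\mathsf A\otimes\mathsf S+\beta^2\mathsf A^2\otimes I .
$$

Here $\mathsf A$ and $\mathsf S$ are the adjacency matrices of $G$ and of the path of epochs. A tree has $\|\mathsf A\|\le2\sqrt{\Delta-1}$, so

$$
\|\mathsf C\|\le\frac45+\frac4{25}=\frac{24}{25}=:\kappa .
$$

Fix $v=(i,t)$ and $r\ge1$. Freeze all spins at the epochs $t-r$ and $t+r$, where these exist, in two arbitrary allowed ways. Couple the two single-site heat-bath chains inside the window optimally, and take a stationary law of the coupling.

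The disagreement probabilities satisfy $q_w\le\sum_u\mathsf C_{wu}q_u$ at every free point $w$. Iterate this inequality. Each factor $\mathsf C$ changes the epoch by at most one, so

$$
q_v\le\sum_{k\ge r}\ \sum_{u\text{ at epochs }t\pm r}(\mathsf C^k)_{vu}\le50N\kappa^r .
$$

The true marginal is an average over the frozen configurations. Any one of them therefore gives it within $\varepsilon$, for some $r=O(\log(2N/\varepsilon))$. Exact BP on the trajectories in this window takes $N2^{O(\Delta r)}$ operations, which is polynomial.

To compute $Z$, freeze the spins one at a time, each at the value with the larger estimated conditional marginal. Freezing only changes the factors $\phi$, so the same estimate applies at every stage. Use accuracy $\varepsilon'=\varepsilon/[6N(T+1)]$. Each chosen value then has true probability at least $1/3$, and its logarithm is known within $3\varepsilon'$. Finally, $Z$ is the unnormalized weight of the resulting trajectory divided by the product of these probabilities. $\square$

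### SIS on a path

*Proof of Theorem 3.* Direct the edges of the grid $\{0,\dots,n\}^2$ upward and to the right. Given a set of terminals, let $L_*$ be the least number of edges that contain a directed path from the origin to every terminal. Computing $L_*$ is NP-hard with $n$ in unary. This follows from the strong NP-completeness of the rectilinear Steiner arborescence problem [15], whose optimum can be taken on the grid lines through the terminals and the origin [16].

Dilate the grid by $K=n^3$, and map the lattice point $(a,b)$ to node $a-b$ at epoch $a+b$. Use the nodes $-Kn-1,\dots,Kn+1$ and the horizon $T=2Kn+1$. Initially only node $0$ is infectious. Test the terminals positive, and test every point outside the dilated grid negative.

Each grid edge now has $K-1$ interior points, and each of these has only one possible source of infection. The infectious interior points of an edge therefore form an initial segment. Each of them is infected, fails to infect its neighbor off the grid, and recovers at once. It contributes the factor

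$$
\zeta=\lambda(1-\lambda)\rho\le1/4 .
$$

The other factors that differ from $1$ occur at grid vertices and at the ends of the segments. There are $O(n^2)$ of them, and the nonzero ones are bounded below by a positive constant.

Call an edge *full* if its last interior point is infectious. In any trajectory of positive weight, the full edges connect the origin to all terminals. The trajectories with a given set $\mathcal F$ of full edges have total weight at most

$$
\zeta^{(K-1)|\mathcal F|}(1-\zeta)^{-2n(n+1)}. \tag{10}
$$

Infecting exactly an optimal arborescence has weight at least $\zeta^{(K-1)L_*}e^{-O(n^2)}$. Summing (10) over $\mathcal F$, we conclude that

$$
\log p(O)=(K-1)L_*\log\zeta+O(n^2).
$$

For large $n$, an approximation of $p(O)$ within a factor $2$ determines $L_*$.

Suppose instead that marginals are available within $1/4$. Go through the edges. Query the last interior point of each, and add its more probable estimated value as a new test. Each added result has conditional probability at least $1/4$. The resulting set $\mathcal F$ thus has posterior probability $e^{-O(n^2)}$. For large $n$, (10) forces $|\mathcal F|=L_*$. $\square$

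### Bond dimension

*Proof of Theorem 4.* Let $T=8n$ and use the nodes $-4n-1,\dots,4n+1$. For $0\le k<n$, define a left and a right *arc* as the sets of points

$$
\big(\mp\min\{t-4k,\;T-4k-t\},\;t\big),\qquad4k<t<T-4k .
$$

The two arcs form a diamond from $(0,4k)$ to $(0,T-4k)$, and the $n$ diamonds are nested.

Node $0$ is the initial infective. It tests positive at all epochs $0\le t\le4n-4$ and at every top point $(0,T-4k)$. The first point of each arc also tests positive. All remaining points outside the arcs test negative. Under the posterior, different diamonds are independent.

An arc of diamond $k$ has $h=T-8k-2\ge6$ untested points, and the infectious ones form an initial segment. A segment of length $j<h$ has weight $\zeta^j(1-\lambda)$, and a complete arc has weight $\zeta^h$. At least one arc must be complete. The top point contributes $\lambda$ if exactly one is, and $\lambda(2-\lambda)$ if both are.

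Divide all weights by $\zeta^h\lambda(1-\lambda)$. One complete arc together with a segment of length $j<h$ then has weight $\zeta^j$. Two complete arcs have weight at most $2\zeta^{h-1}<1/3$. Moreover, $1\le\sum_{j<h}\zeta^j\le4/3$.

Let $X_k$ and $Y_k$ indicate that node $2$ is infectious at epochs $4k+2$ and $T-4k-2$. The weights above give

$$
p(X_k=0)\ge\tfrac13,\qquad p(X_k=1)\ge\tfrac13,\qquad p(X_k\ne Y_k)\le\tfrac18 .
$$

Write $x\sim y$ if two binary words of length $n$ differ in at most $n/4$ places. By Hoeffding's inequality,

$$
p(X\sim Y)\ge1-e^{-n/32},\qquad p(X\sim y)\le e^{-n/72}\quad\text{for every fixed }y . \tag{11}
$$

Take a matrix product of bond dimension $M$ within $\ell^1$ distance $1/2$ of the posterior law of node $2$. Summing over the other epochs gives a matrix $B(x,y)$ of rank at most $M$, within the same distance of the law of $(X,Y)$. Put

$$
B_x=B(x,\cdot)/p(x),\qquad e_x=\|B_x-p(\cdot\mid x)\|_1 ,
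$$

so that $\mathbb Ee_X\le1/2$.

Since $B$ may have negative entries, we use the standard device of a maximal-volume basis. Among the rows $B_x$ with $e_x\le1$, choose a basis of their span with maximal volume. By Cramer's rule, every such row has coefficients of modulus at most one in this basis.

Let $U(y)$ be the sum of the absolute values of the basis rows at $y$. Then $\sum_yU(y)\le2M$, and $U\ge B_x$ whenever $e_x\le1$. Consequently

$$
\sum_{y\sim x}U(y)\ge p(Y\sim x\mid X=x)-e_x .
$$

This also holds when $e_x>1$, since the right side is then negative. Averaging over $x$ and using (11) gives

$$
2Me^{-n/72}\ge\tfrac12-e^{-n/32}.
$$

For $n\ge80$ this implies $M\ge\frac15e^{n/72}=\frac15e^{T/576}$. $\square$
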